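# ROSE: Random Order Statistics for Efficient private posterior quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy (DP) limits what a published statistic reveals about any one record. An analyst who needs a private credible interval often has only a posterior sampler and a bound on how far one record can move the posterior. We determine the smallest mean squared error (MSE) with which a posterior quantile can be released from $m$ draws in this setting, and give a procedure, ROSE, that attains it. For $n$ records and an approximately normal posterior, the MSE is $O\big((mn)^{-1}+(n\varepsilon)^{-2}+e^{-c\min(m,\varepsilon\sqrt n)}\big)$. This removes the $m^{-2}$ term from the bound of Zhou and Liu (2025). We also show that their bound is incompatible with DP when $m\gg n$. Our main theorem gives the exact minimax constant for every ratio $m/n$, under both pure and Gaussian DP. The Monte Carlo error itself supplies privacy. Under Gaussian DP, privacy has no first-order cost exactly when $m$ is below an explicit threshold. Under pure DP, its relative cost in the limit is exponentially small in $n\varepsilon^2/m$.

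**keywords:** Bayesian, differential privacy, minimax MSE, order statistics, posterior sampling, quantile.

## 1 Introduction

### 1.1 Background

DP (Dwork et al., 2006) is a standard way to protect the individuals in a dataset. A useful private analysis must also report its uncertainty, which in Bayesian work usually means two posterior quantiles computed by simulation. A procedure that acts only on the simulated draws can be attached to any model. Its accuracy depends on the number of records $n$, the number of draws $m$ and the privacy loss $\varepsilon$. We find the optimal trade-off among the three.

### 1.2 Related work

Earlier methods fall into three groups.

The first group works with the records. It includes inverse sensitivity (Asi and Duchi, 2020), wrappers that recompute a statistic on subsets of the data (Linder et al., 2025), private posterior means in Gaussian models (Chen et al., 2026), and inference from sanitized summaries (Awan et al., 2026).

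The second group relies on the randomness of posterior sampling for privacy (Wang et al., 2015; Dimitrakakis et al., 2017; Geumlek et al., 2017). We use this idea too. Those results need likelihood-ratio or divergence bounds, and they do not identify the best use of $m$ draws.

The third group sanitizes the output of a randomized computation. General reductions add noise scaled to the sensitivity and to the approximation error (Blocki et al., 2022; Tětek, 2022). If neighboring posteriors are close in total variation (TV), one can also run a private quantile estimator (Smith, 2011; Tzamos et al., 2020) on the draws and apply amplification by coupling (Balle et al., 2018). This already suggests the order of the first two terms of our bound, but not the optimal constant.

The closest work is PRECISE (Zhou and Liu, 2025), which sanitizes a histogram of the draws. Their Theorem 6 states the MSE bound

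$$O(m^{-2})+O\big(n^{-1/2}e^{-\varepsilon\sqrt n/2}\big)+O\big((mn)^{-1}\big)\tag{1}$$

for $m=o(e^{\varepsilon\sqrt n/2}n^{1/4}\varepsilon^{1/2})$. Three issues remain. *First*, for $m\ll n$ the bound exceeds the Monte Carlo error by a factor $n/m$. *Second*, for $m\gg n$ no $\varepsilon$-DP procedure can satisfy it (Section 4.2). *Third*, it comes with neither a lower bound nor a constant.

### 1.3 Our work and contributions

- We construct ROSE and prove exact DP from a bound on the sensitivity of the marginal posterior distribution function alone (Theorem 1). Neighboring posteriors may even be mutually singular.
- We give a finite-sample MSE bound in which every term is necessary (Theorem 2).
- We find the exact asymptotic minimax MSE, for every growth rate of $m$ and for both notions of DP (Theorem 4). This is our main result.
- We determine when the Monte Carlo error is enough to provide privacy (Proposition 5).

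Several components are known. Our pilot step is the estimator of Smith (2011). Randomized ranks appear in Imola et al. (2025), and mixing with a uniform law is a familiar route to pure DP (see Lin et al., 2025). The asymptotic lower bound adapts the averaging argument behind the convolution theorem of Hájek (1970).

## 2 Preliminaries

Two datasets are neighbors if they differ by the substitution of one record. For laws $P,P'$ and $t\ge0$, put $d_t(P,P')=\sup_E\{P(E)-e^tP'(E)\}$.

**Definition 1** (Dwork et al., 2006; Dong et al., 2022). A pair of laws is *$\varepsilon$-DP* if $d_\varepsilon=0$ in both orders. It is *$\mu$-GDP* if, in both orders and for all $t\ge0$,

$$d_t\le\delta_\mu(t):=\Phi(-t/\mu+\mu/2)-e^t\Phi(-t/\mu-\mu/2).$$

A mechanism has either property if its output laws on any two neighbors do.

The function $\delta_\mu(t)$ is positive, continuous and strictly increasing in $\mu$. The divergence $d_t$ is jointly convex, does not increase under post-processing, and can be computed with continuous test functions valued in $[0,1]$. For each $\mu$, $\varepsilon$-DP implies $\mu$-GDP once $\varepsilon$ is small enough.

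We use the elementary two-point bound

$$\max\Big\{\int(\theta-Q)^2dP,\ \int(\theta-Q')^2dP'\Big\}\ge\frac{(Q-Q')^2}{4}\int dP\wedge dP',\tag{2}$$

and call the last integral the *overlap*. We also use the inequality $\Pr(\|\hat F-F\|_\infty>x)\le2e^{-2mx^2}$ for the empirical distribution function of $m$ independent draws (Massart, 1990).

Throughout, $Z$ is standard normal, $\phi_\sigma$ is the density of $\sigma Z$, and $\mathsf L_a(y)=\frac a2e^{-a|y|}$. Jensen's inequality gives

$$\phi_\sigma*\mathsf L_a\ge e^{-1/(a\sigma)^2}\phi_\sigma.\tag{3}$$

## 3 Privacy-Preserving Posterior Quantiles

Fix $q\in(0,1)$ and let $q_*=\min(q,1-q)$. Let $F_{\mathbf x}$ be the posterior distribution function (CDF) of a scalar parameter, with any nuisance parameters integrated out. Its $q$-quantile $Q$ is to be released. We have public bounds $[L,U]$ for $Q$ and write $D=U-L$.

A *draw-based mechanism* receives $m$ independent draws from $F_{\mathbf x}$ and has no other access to the data. The draws are not published.

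### 3.1 Overview of the ROSE procedure

ROSE first spends a small share of the draws and of the budget on locating the posterior. It then perturbs the remaining draws slightly, so that their density changes little between neighbors. Finally it releases an order statistic with a random index. The law of the rank of the release does not depend on the posterior, so we can design that law for both privacy and accuracy.

### 3.2 Sensitivity of the posterior CDF

**Definition 2.** A *profile* is a concave function $\Gamma:[0,1]\to[0,\infty)$ with $\gamma:=\Gamma(q)>0$. Put

$$\mathcal S=\{(p,p')\in[0,1]^2:\ |p-p'|\le\Gamma((p+p')/2)\}.$$

Two CDFs are *adjacent* if $(F(t),F'(t))\in\mathcal S$ for all $t$. A draw-based mechanism is *private for $\Gamma$* if its output laws on any two adjacent CDFs satisfy Definition 1.

Such a mechanism is private in every Bayesian model whose neighboring posteriors are adjacent. Any bound $\gamma$ on their TV distance gives the constant profile $\Gamma\equiv\gamma$.

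Zhou and Liu derive their sensitivity from two premises: the posterior is within TV distance $O(n^{-1/2})$ of a normal law with a fixed variance of order $1/n$, and one record moves its center by $O(1/n)$. By the triangle inequality, these premises give a constant profile with $\gamma=O(n^{-1/2})$. A nonconstant profile lets tail quantiles benefit from their smaller sensitivity in rank.

The set $\mathcal S$ is convex and contains the diagonal. With $T_0(p)=\min\{p/q,(1-p)/(1-q)\}$, concavity gives

$$\gamma T_0(p)\le\Gamma(p)\le\gamma\max\Big\{\frac pq,\frac{1-p}{1-q}\Big\}\le\bar\gamma:=\frac\gamma{q_*}.\tag{4}$$

### 3.3 Construction of ROSE with DP guarantees

The procedure takes a scale $s\in(0,D]$ and a fraction $\eta\in(0,1/4]$. Set

$$N=\varepsilon/\gamma,\qquad m_1=\lceil\eta m\rceil,\qquad k=m-m_1,\qquad \ell=2/q_*,$$

$$\lambda=\min\Big\{\frac13,\frac{\eta q_*N}{6m_1}\Big\},\qquad b=N^{-2/3},\qquad \rho=\frac{\ell N^{-1/3}}{\eta q_*}.$$

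It is run only when $k\ge2$, $b\le1/4$ and $\rho\le1/2$. Let $\mathsf U_z$ be the uniform law on $I_z=[z-q\ell s,\ z+(1-q)\ell s]$. This interval contains $[z-2s,z+2s]$, and the $q$-quantile of $\mathsf U_z$ is $z$.

**Algorithm 1 (ROSE).** The input also includes an index law $w$ on $\{1,\dots,k\}$.

1. Form the empirical CDF $\hat F$ of $m_1$ draws. Sample a pilot $z$ from $[L-D,U+D]$ with density proportional to $\exp(-\lambda m_1|\hat F(z)-q|)$.
2. Treat the other $k$ draws independently. Clip each to $[z-s,z+s]$ and add uniform noise on $[-bs,bs]$. Then, with probability $\rho$, replace it by a draw from $\mathsf U_z$.
3. Sample $J\sim w$ and release the $J$th smallest of these $k$ values as $\theta^*$.

The $J$th smallest of $k$ uniform variables on $[0,1]$ has density

$$B_w(p)=k\sum_{j=1}^kw_j\binom{k-1}{j-1}p^{j-1}(1-p)^{k-j}.$$

**Theorem 1 (DP guarantee).** *ROSE is $\varepsilon$-DP for $\Gamma$ if*

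$$B_w(p)\le e^{(1-2\eta)\varepsilon}B_w(p')\quad\text{for all }(p,p')\in\mathcal S.\tag{5}$$

*This holds for the default law $w_j\propto e^{-\lambda'|j-qk|}$, where $\lambda'=\min\{1,q_*N/(4k)\}$.*

The proof is in Appendix A.1. With the default law, ROSE takes $O(m\log m)$ operations. A poor choice of $s$ affects accuracy but not privacy.

### 3.4 Accuracy of ROSE

**Definition 3.** Fix $A\ge4/q_*$. The class $\mathcal F(s,A)$ consists of the CDFs with $F(Q)=q$ for some $Q\in[L,U]$ that have, on $[Q-s,Q+s]$, a density $f$ with

$$A^{-1}\le sf(t)\le A,\qquad |f(t)-f(t')|\le A|t-t'|/s^2.$$

Nothing is assumed outside this interval. The posterior may be skewed, multimodal or heavy-tailed.

#### 3.4.1 Finite-sample MSE

**Theorem 2.** *There are constants $c,C>0$, depending only on $q$ and $A$, for which the following hold.*

*(a) For all $\Gamma$, $m$ and $\varepsilon$, some draw-based mechanism is $\varepsilon$-DP for $\Gamma$ and satisfies*

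$$\sup_{F\in\mathcal F(s,A)}\mathbb E(\theta^*-Q)^2\le C\Big\{\frac{s^2}m+\frac{s^2\gamma^2}{\varepsilon^2}+D^2e^{-c\min(m,\varepsilon/\gamma)}\Big\}.$$

*(b) If $\Gamma\equiv\gamma$ and $\gamma\le\varepsilon\le1$, then every draw-based mechanism that is $\varepsilon$-DP for $\Gamma$ satisfies*

$$\sup_{F\in\mathcal F(s,A)}\mathbb E(\theta^*-Q)^2\ge c\Big\{\frac{s^2}m+\frac{s^2\gamma^2}{\varepsilon^2}+D^2e^{-C\min(m,\varepsilon/\gamma)}\Big\}.$$

Apart from two degenerate ranges of the parameters, the mechanism in (a) is ROSE with the default law.

**Corollary 3.** *Let $\Gamma\equiv\gamma\asymp n^{-1/2}$, $\varepsilon\le1$, and let $L,U$ be fixed. Suppose the observed posterior CDF is uniformly within $O(n^{-1/2})$ of a normal CDF with variance of order $1/n$ and $q$-quantile in $[L,U]$. Then, with $s\asymp n^{-1/2}$,*

$$\mathbb E(\theta^*-Q)^2=O\Big(\frac1{mn}+\frac1{n^2\varepsilon^2}+e^{-c\min(m,\varepsilon\sqrt n)}\Big).$$

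Both proofs are in Appendix A.3. For fixed $\varepsilon$ and $\log n\ll m\ll n$, the corollary improves (1) by the factor $n/m$.

#### 3.4.2 The exact minimax MSE

Fix either $\varepsilon$-DP or $\mu$-GDP. Call a random variable $Y$ *admissible* if the laws of $Y$ and $Y+u$ satisfy that guarantee for all $|u|\le1$. Define

$$\Psi(\sigma)=\inf\big\{\mathbb E(\sigma Z+\xi)^2:\ \xi\text{ independent of }Z,\ \ \sigma Z+\xi\text{ admissible}\big\}.$$

Only the total noise must be admissible, and the added part $\xi$ need not be. The minimax risk is

$$\mathcal R=\inf\ \sup_{F\in\mathcal F(s,A)}f(Q)^2\,\mathbb E(\theta^*-Q)^2,$$

where the infimum is over all draw-based mechanisms that are private for $\Gamma$.

**Theorem 4 (Exact minimax MSE).** *Fix $q$, $A$ and the privacy guarantee. Let $m,\Gamma,s,L,U$ depend on $n$, with*

$$m\to\infty,\qquad\gamma\to0,\qquad\log(D/s)=o(\min\{m,1/\gamma\}),\qquad\frac{q(1-q)}{m\gamma^2}\to\sigma^2\in[0,\infty].$$

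*If $\sigma<\infty$, then $\mathcal R/\gamma^2\to\Psi(\sigma)$. If $\sigma=\infty$, then $m\mathcal R\to q(1-q)$. In both cases ROSE attains the limit with suitable choices of $\eta$ and $w$.*

The proof is in Appendices A.4 and A.5. For the lower bound we average the error over a small family of posteriors. In the limit, privacy makes this error admissible, and the limited number of draws forces it to contain the factor $\sigma Z$. For the upper bound we turn a nearly optimal $\xi$ into an index law. The main difficulty is to obtain exact privacy far from the quantile, where the normal approximation fails.

**Proposition 5 (Cost of privacy).**

*(a) Under either guarantee, $\max\{\sigma^2,\Psi(0)\}\le\Psi(\sigma)\le\sigma^2+\Psi(0)$.*

*(b) Under $\mu$-GDP, $\Psi(\sigma)=\sigma^2$ if and only if $\sigma\ge1/\mu$.*

*(c) Under $\varepsilon$-DP with $\varepsilon\sigma\ge2$,*

$$\mathbb E\big(\sigma|Z|-\varepsilon\sigma^2-\tfrac12\big)_+^2\le\Psi(\sigma)-\sigma^2\le6\sigma^2e^{-\varepsilon^2\sigma^2/2}.$$

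*In particular, $\log(\Psi(\sigma)-\sigma^2)\sim-\varepsilon^2\sigma^2/2$ as $\sigma\to\infty$.*

The proof is in Appendix A.6. The value $\sigma^2$ corresponds to the non-private sample quantile. Thus GDP costs nothing to first order precisely when $m\le(1+o(1))\,q(1-q)\mu^2/\gamma^2$. At the other extreme, $\Psi(0)$ is the least variance of private additive noise. Under $\varepsilon$-DP this is the variance of the optimal staircase law (Geng and Viswanath, 2016), which is at most $2/\varepsilon^2$.

#### 3.4.3 Coverage

On $\mathcal F(s,A)$ we have $|F(t)-q|\le A|t-Q|/s$ for every $t$. Theorem 2(a) and composition therefore give the following.

**Proposition 6.** *Let $\Gamma\equiv\gamma$. Release the $\alpha/2$ and $1-\alpha/2$ quantiles, each from its own $m$ draws and with budget $\varepsilon/2$. The resulting interval is $\varepsilon$-DP. If $F\in\mathcal F(s,A)$ at both levels, its posterior probability differs from $1-\alpha$, in root mean square, by at most*

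$$C\{m^{-1/2}+\gamma/\varepsilon+(D/s)e^{-c\min(m,\varepsilon/\gamma)}\}.$$

## 4 Examples

### 4.1 Gaussian mean

Take a unit-variance normal likelihood, a flat prior, and records restricted to an interval of length $\Delta$. The posterior is $\mathcal N(\bar x,1/n)$. For neighbors, the pair of CDF values lies in the closure of

$$\{(p,p'):\ |\Phi^{-1}(p)-\Phi^{-1}(p')|\le\Delta/\sqrt n\}.$$

This set is convex, because $p\mapsto\Phi(\Phi^{-1}(p)+u)$ is concave for $u\ge0$. The largest $|p-p'|$ at a given midpoint is therefore a profile, with $\gamma\sim\Delta\phi_1(z_q)/\sqrt n$ and $z_q=\Phi^{-1}(q)$. When $n/m$ has a finite limit, Theorem 4 gives

$$\mathbb E(\theta^*-Q)^2\le(1+o(1))\frac{\Delta^2}{n^2}\Psi(\sigma),\qquad\sigma^2=\frac{q(1-q)}{\Delta^2\phi_1(z_q)^2}\lim\frac nm.$$

For $m\gg n$, ROSE thus matches the best additive noise applied directly to $\bar x$, although it sees only posterior draws. For $q=0.025$, GDP has no first-order cost up to $m\approx7.1\,\mu^2n/\Delta^2$.

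### 4.2 Comparison with PRECISE

In the same model, two neighbors can have quantiles $\Delta/n$ apart. The outputs of any $\varepsilon$-DP mechanism on them have overlap at least $e^{-\varepsilon}$. By (2), the MSE on one of them is at least $e^{-\varepsilon}\Delta^2/(4n^2)$, even with full access to the records.

With $m=n^2$, however, (1) is $O(n^{-3})$. So the privacy and MSE statements of Zhou and Liu cannot both hold. Their sensitivity proof equates the $\ell_1$ distance between two histograms with twice the largest difference in a single bin, which is false in general. We use neither statement.

### 4.3 Models with nuisance parameters

Let the parameter range over a convex subset of $\mathbb R^d$, with a log-concave prior. Suppose each record's negative log-likelihood is $\kappa$-strongly convex, and the difference of any two is $L_0$-Lipschitz.

Join two neighboring posteriors by their normalized geometric means. Along this path, the derivative of the probability of an event is the covariance of its indicator with an $L_0$-Lipschitz function. Under an $n\kappa$-strongly log-concave law, such a function has variance at most $L_0^2/(n\kappa)$ (Brascamp and Lieb, 1976). Hence $\Gamma\equiv L_0/(2\sqrt{n\kappa})$ is a valid profile for every scalar function of the parameter, with no explicit dependence on $d$.

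## 5 Discussion

Theorem 4 identifies the best first-order accuracy for a private quantile computed from posterior draws and a sensitivity profile. In regular models, it shows that the Monte Carlo error and the privacy noise become comparable when $m$ is of order $n$.

The optimality is over model-agnostic mechanisms. A mechanism that knows the shape of the posterior may achieve a smaller constant. The draws must be independent, secret and used once, so a single Markov chain is not covered. We have no closed form for $\Psi$ at every $\sigma$, and we do not claim the optimal constant for releasing two endpoints jointly. We have not run simulations.

## References

Asi, H. and Duchi, J. C. (2020). Near instance-optimality in differential privacy. arXiv:2005.10630.

Awan, J., Chen, X., and Molinari, R. (2026). Large-sample Bayesian approximations for privatized data. arXiv:2604.24817.

Balle, B., Barthe, G., and Gaboardi, M. (2018). Privacy amplification by subsampling: tight analyses via couplings and divergences. *NeurIPS*.

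Blocki, J., Grigorescu, E., Mukherjee, T., and Zhou, S. (2022). How to make your approximation algorithm private. arXiv:2210.03831.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22.

Chen, S., Ding, J., Majid, M., and McKelvie, W. (2026). Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254.

Dimitrakakis, C., Nelson, B., Zhang, Z., Mitrokotsa, A., and Rubinstein, B. (2017). Differential privacy for Bayesian inference through posterior sampling. *JMLR*, 18.

Dong, J., Roth, A., and Su, W. J. (2022). Gaussian differential privacy. *JRSS B*, 84.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Geng, Q. and Viswanath, P. (2016). The optimal noise-adding mechanism in differential privacy. *IEEE Trans. Inf. Theory*, 62.

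Geumlek, J., Song, S., and Chaudhuri, K. (2017). Rényi differential privacy mechanisms for posterior sampling. *NeurIPS*.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete*, 14.

Imola, J., Boninsegna, F., Keller, H., Aamand, A., Roy Chowdhury, A., and Pagh, R. (2025). Differentially private quantiles with smaller error. arXiv:2505.13662.

Lin, Y., Wang, E., Ma, Y.-A., and Wang, Y.-X. (2025). Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.

Linder, E., Raskhodnikova, S., Smith, A., and Steinke, T. (2025). Privately evaluating untrusted black-box functions. arXiv:2503.19268.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18.

Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.

Tětek, J. (2022). Additive noise mechanisms for making randomized approximation algorithms differentially private. arXiv:2211.03695.

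Tzamos, C., Vlatakis-Gkaragkounis, E.-V., and Zadik, I. (2020). Optimal private median estimation under minimal distributional assumptions. *NeurIPS*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, Y.-X., Fienberg, S., and Smola, A. (2015). Privacy for free: posterior sampling and stochastic gradient Monte Carlo. *ICML*.

Zhou, R. and Liu, F. (2025). PRECISE: PRivacy-loss-Efficient and Consistent Inference based on poSterior quantilEs. arXiv:2502.00192.

## Appendix A: Proofs

We rescale so that $s=1$, and hence $D\ge1$. Put $K=\min(m,N)$. Given $z$, let $\tilde F$ and $\tilde f$ be the CDF and density of a draw after step 2. Then $\theta^*$ has conditional density $\tilde f(t)B_w(\tilde F(t))$, and its rank $V=\tilde F(\theta^*)$ has density $B_w$.

### A.1 Proof of Theorem 1

Let $F,F'$ be adjacent. By (4), $\|F-F'\|_\infty\le\bar\gamma$.

*The pilot.* Fix an output $z$ and all pilot draws but one. Let $h(u)$ be the pilot density at $z$ when the remaining draw equals $u$. As $u$ increases, the logarithm of the numerator of $h$ jumps once, by at most $\lambda$.

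Let $n(t)$ count the fixed draws that are at most $t$. The denominator is

$$\int_{L-D}^{U+D}e^{-\lambda|n(t)+1\{u\le t\}-qm_1|}\,dt.$$

Inside the range of integration its derivative in $u$ is $e^{-\lambda|n(u)-qm_1|}-e^{-\lambda|n(u)+1-qm_1|}$, which changes sign at most once. Outside that range it is constant. Any two of its values have ratio at most $e^\lambda$.

So $\log h$ has oscillation at most $2\lambda$ and total variation at most $3\lambda$. The total variation of $h$ is therefore at most $3\lambda e^{2\lambda}\inf h\le6\lambda\inf h$. Integration by parts gives

$$\int h\,dF'\le\int h\,dF+6\lambda\bar\gamma\inf h\le e^{6\lambda\bar\gamma}\int h\,dF.$$

Change the law of the $m_1$ draws one at a time. The pilot's privacy loss is at most $6\lambda\bar\gamma m_1\le\eta\varepsilon$.

*The release.* Fix $z$. Clipping preserves adjacency. So do adding noise and mixing with $\mathsf U_z$, since $\mathcal S$ is convex and contains the diagonal. Thus $\tilde F$ and $\tilde F'$ are adjacent.

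If $F^c$ is the clipped CDF, then

$$\tilde f(t)=(1-\rho)\frac{F^c(t+b)-F^c(t-b)}{2b}+\frac\rho\ell\quad\text{on }I_z,$$

and $\tilde f=0$ elsewhere. Therefore, on $I_z$,

$$\tilde f/\tilde f'\le1+\frac{\bar\gamma\ell}{b\rho}=1+\eta\varepsilon\le e^{\eta\varepsilon}.\tag{6}$$

The pilot bound, (6) and (5) together bound the ratio of the joint densities of $(z,\theta^*)$ by $e^\varepsilon$.

*The default law.* With $S\sim\mathrm{Bin}(k-2,p)$,

$$B_w'(p)=k(k-1)\,\mathbb E(w_{S+2}-w_{S+1}),\qquad B_w(p)\ge k\,\mathbb E\min(w_{S+2},w_{S+1}).$$

So if consecutive weights are within a factor $e^{\lambda'}$ of each other, then

$$|(\log B_w)'|\le k(e^{\lambda'}-1).\tag{7}$$

For the default law, $k(e^{\lambda'}-1)\bar\gamma\le2k\lambda'\bar\gamma\le\varepsilon/2$. This proves (5). ∎

### A.2 From rank error to MSE

**Lemma A.** *There are $K_0,c,C$, depending only on $q,A,\eta$, such that for $K\ge K_0$, every $w$ and every $F\in\mathcal F(1,A)$,*

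$$f(Q)\|\theta^*-Q\|_2\le\frac{\|V-q\|_2}{1-\rho}+C\Big\{\|V-q\|_4^2+N^{-1/3}m^{-1/2}+N^{-13/12}+D^{3/2}e^{-cK}\Big\}.$$

*Proof.* We first bound the pilot's error. Let $E,E_0\subseteq[L-D,U+D]$, with $|F-q|\ge\tau$ on $E$ and $|F-q|\le\tau/8$ on $E_0$. Comparing the pilot weights on the event $\|\hat F-F\|_\infty\le\tau/8$ gives

$$\Pr(z\in E)\le2e^{-m_1\tau^2/32}+\min\Big\{1,\frac{|E|}{|E_0|}e^{-\lambda m_1\tau/2}\Big\}.\tag{8}$$

Here $\lambda m_1\ge cK$. For $r\le1/2$ and $E\subseteq\{|t-Q|\ge r\}$, we may take $\tau=r/A$ and $E_0=\{|t-Q|\le r/(8A^2)\}$.

Let $\mathcal E=\{|z-Q|\le1/2\}$. Then (8) gives $\Pr(\mathcal E^c)\le CDe^{-cK}$. Using $\min(1,x)\le\sqrt x$, it also gives

$$\mathbb E[(z-Q)^2;\mathcal E]\le\int_0^{1/2}2r\big(2e^{-cmr^2}+Cr^{-1/2}e^{-cKr}\big)dr\le C(m^{-1}+N^{-3/2}).\tag{9}$$

Now work on $\mathcal E$, and let $|u|\le1/4$. Clipping does not change $F$ on $(Q+u-b,Q+u+b)$. The symmetric noise changes $F(Q+u)$ by at most $Ab^2$, since $f$ is Lipschitz. Hence

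$$\big|\tilde F(Q+u)-q-(1-\rho)(F(Q+u)-q)-\rho u/\ell\big|\le\beta:=Ab^2+\rho|z-Q|.$$

Take $u$ to be the projection of $\theta^*-Q$ onto $[-1/4,1/4]$. The terms $F(Q+u)-q$ and $\rho u/\ell$ both have the sign of $u$, and $\tilde F$ is monotone. It follows that

$$|F(Q+u)-q|\le\Lambda:=\frac{|V-q|+\beta}{1-\rho}.$$

So $|u|\le A\Lambda$ and $f(Q)|u|\le\Lambda+Au^2/2$.

If $u\ne\theta^*-Q$, then $\Lambda\ge1/(4A)$, while $|\theta^*-Q|\le\ell+1$. In either case,

$$f(Q)|\theta^*-Q|\le\Lambda+C\Lambda^2\le\frac{|V-q|}{1-\rho}+C(V-q)^2+C\beta\quad\text{on }\mathcal E,$$

where we used that $\beta$ is bounded. Off $\mathcal E$ the error is at most $CD$. Take $L^2$ norms and apply (9). ∎

### A.3 Proofs of Theorem 2 and Corollary 3

*Part (a).* Take $\eta=1/4$. If $K<K_0$, release the constant $L$. Its error is covered by the last term of the bound.

Otherwise consider the default law, for which $\|J-qk\|_4\le C/\lambda'$. Given $J$, the rank $V$ is $\mathrm{Beta}(J,k+1-J)$, with fourth central moment $O(k^{-2})$. Thus

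$$\Big\|\frac J{k+1}-q\Big\|_4\le\frac CK,\qquad\|V-q\|_4\le C(m^{-1/2}+N^{-1}).\tag{10}$$

Let $c_1>0$ be a small constant. If $D\le e^{c_1K}$, then Lemma A and (10) prove the bound.

If $D>e^{c_1K}$, put $s'=De^{-c_1K}>1$. Add uniform noise on $[-s',s']$ to each pilot draw and release $z$. This is private by Appendix A.1.

The smoothed CDF is $(2s')^{-1}$-Lipschitz and equals $q$ within distance $s'$ of $Q$. It differs from $q$ by at least $1/A$ outside $[Q-2s',Q+2s']$. By (8) with $\tau=1/A$,

$$\Pr(|z-Q|>2s')\le Ce^{(c_1-c_2)K},$$

where $c_2>0$ does not depend on $c_1$. With $c_1\le c_2/2$, the MSE is at most $4s'^2+CD^2e^{-c_2K/2}$, as required.

*Part (b).* Laws at TV distance at most $v$ are joined by a chain of mixtures with $\lceil v/\gamma\rceil$ adjacent steps. Their outputs therefore have overlap at least $e^{-Nv-1}$.

Fix points $t_-$ and $t_+$ to the left and right of all the intervals $I_z$ with $z\in[L,U]$. Let $F^{z,\delta}$ be $\frac12\mathsf U_z$ plus masses $(q-\delta)/2$ at $t_-$ and $(1-q+\delta)/2$ at $t_+$. Its $q$-quantile is $z+\delta\ell$. All the laws used below belong to $\mathcal F(1,A)$. We compare $F^{L,0}$ with three alternatives.

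- Take $F^{L,\delta}$ with $\delta=q_*/(2\sqrt m)$. The quantile gap is $m^{-1/2}$. The $\chi^2$ divergence per draw is at most $1/(8m)$, so the overlap is at least $1/2$.
- Take $F^{L+1/N,0}$. The gap is $1/N$ and the TV distance is at most $1/N$, so the overlap is at least $e^{-2}$.
- Take $F^{U,0}$. The gap is $D$. The two laws share half their mass, so the overlap is at least $\max(2^{-m},e^{-N-1})$.

Apply (2) to each pair. ∎

*Corollary 3.* In the original units, the normal law lies in $\mathcal F(s,A)$ for a fixed $A$. It is joined to the posterior by $O(1)$ adjacent steps. So the two output laws have bounded density ratio, and the two quantiles differ by $O(1/n)$. Apply Theorem 2(a) to the normal law. ∎

### A.4 Proof of Theorem 4: lower bound

Suppose first that $\sigma<\infty$, and fix a small $\zeta>0$. Round the corner of $(1-\zeta)T_0$ to obtain a concave $T\in C^2[0,1]$ with

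$$0\le T\le(1-\zeta)T_0,\qquad T(q)\ge1-2\zeta,\qquad\int_0^1T'^2\le\frac1{q(1-q)}.$$

Let $F_0$ be the CDF of $\mathsf U_{Q_0}$, where $Q_0=(L+U)/2$, and put $F_h=F_0-h\gamma T(F_0)$. For large $n$, uniformly over bounded $h$, we have $F_h\in\mathcal F(1,A)$ and

$$(Q_h-Q_0)/\ell=h\gamma T(q)+O(\gamma^2),\qquad f_h(Q_h)\to1/\ell.$$

Moreover, $F_h$ and $F_{h'}$ are adjacent for large $n$ when $|h-h'|\le1$. To see this, put $p=F_0(t)$. The two values differ by at most $(1-\zeta)\gamma T_0(p)$. Their midpoint is $p+O(\gamma)T_0(p)$, where $T_0$ is at least $(1-O(\gamma))T_0(p)$. Now use (4).

Take private mechanisms whose risks divided by $\gamma^2$ tend to some $r<\infty$ along a subsequence. Put $Y_n=(\theta^*-Q_0)/(\ell\gamma T(q))$. Let $E_{n,H}=Y_n-h$, where $h$ is uniform on $[-H,H]$ and the draws come from $F_h$. For each integer $H$,

$$\limsup_n\mathbb EE_{n,H}^2\le r/T(q)^2.$$

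By tightness, we may take weak limits along subsequences, first in $n$ and then as $H\to\infty$. The limit $E$ has $\mathbb EE^2\le r/T(q)^2$.

*The limit is admissible.* Let $d_t\le\delta$ be one of the inequalities that define the privacy guarantee. For continuous $\varphi:\mathbb R\to[0,1]$ and $|u|\le1$,

$$\mathbb E_h\varphi(Y_n-h)\le e^t\,\mathbb E_{h+u}\varphi\big(Y_n-(h+u)+u\big)+\delta.$$

Averaging over $h$ gives $\mathbb E\varphi(E_{n,H})\le e^t\{\mathbb E\varphi(E_{n,H}+u)+1/H\}+\delta$. Pass to the limit.

*The limit has a Gaussian factor.* There is nothing to prove if $\sigma=0$. Otherwise define $\sigma_T^{-2}=\lim m\gamma^2\int T'^2$, so that $\sigma_T\ge\sigma$. Let $S_n=-\gamma\sum_iT'(F_0(\theta_i))$, summed over the draws. Under $F_0$, $S_n$ converges to $\mathcal N(0,\sigma_T^{-2})$, and the log-likelihood ratio of $F_h$ is

$$hS_n-h^2/(2\sigma_T^2)+o_P(1).$$

Along a further subsequence, $(Y_n,\sigma_T^2S_n)$ converges under $F_0$ to some $(Y,X)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), its limit under $F_h$ is the same law reweighted by $\exp\{(hX-h^2/2)/\sigma_T^2\}$. Thus $X=h+\sigma_TZ$, and the conditional law of $Y$ given $X$ does not depend on $h$.

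For $h$ uniform on $[-H,H]$, the law of $(Z,X)$ is within TV distance $O(1/H)$ of a product law. The same is then true of $(Z,Y-X)$. Since $Y-h=\sigma_TZ+(Y-X)$, the limit $E$ is the sum of $\sigma_TZ$ and an independent variable.

As $\sigma_T\ge\sigma$, we obtain $r\ge T(q)^2\Psi(\sigma)$. Let $\zeta\to0$.

If $\sigma=\infty$, repeat the argument with $m^{-1/2}$ in place of $\gamma$, and omit adjacency and admissibility. The Gaussian factor has variance at least $q(1-q)$, so $\liminf m\mathcal R\ge q(1-q)$. ∎

### A.5 Proof of Theorem 4: upper bound

For fixed $\eta$ we have $\rho\to0$, and the last three terms in Lemma A are $o(m^{-1/2}+\gamma)$.

Suppose $\sigma=\infty$. Use the default law, with a small fixed $\varepsilon$ if the guarantee is GDP. By (10), $J/(k+1)-q=o(m^{-1/2})$ in $L^4$. The beta variance formula then gives $k\,\mathbb E(V-q)^2\to q(1-q)$. Lemma A yields $\limsup m\mathcal R\le q(1-q)/(1-\eta)$. Let $\eta\to0$.

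Now suppose $\sigma<\infty$, and fix $\zeta>0$. Choose an admissible $\sigma Z+\xi$ and a number $\sigma_1>\sigma$ with

$$\sigma_1^2+\mathbb E\xi^2<\Psi(\sigma)+\zeta.$$

Let $\nu$ be the law of $\xi$. The continuous density $g_0=\phi_{\sigma_1}*\nu$ is admissible by post-processing.

**Step 1: from a density to an index law.** Consider a probability density

$$g=\phi_{\sigma_1}*(\nu_0+\mathsf L_a*\nu_1),\tag{11}$$

where $\nu_0,\nu_1$ are finite measures with finite second moments and $\nu_0\le C\nu_1$. For small $\eta$, put $\sigma_2^2=\sigma_1^2-\sigma^2/(1-\eta)>0$ and

$$v_0=\phi_{\sigma_2}*\nu_0,\qquad v_1=\phi_{\sigma_2}*\mathsf L_a*\nu_1,\qquad v=v_0+v_1.$$

The function $\log v_1$ is $a$-Lipschitz. By (3), $v_0\le C_2v_1$, with $C_2$ independent of small $\eta$. Choose

$$w_j\propto v\Big(\frac{(j-1)/(k-1)-q}\gamma\Big).$$

Then $(V-q)/\gamma$ has density proportional to

$$g_n(y)=\mathbb Ev(y+W),\qquad W=\frac{\mathrm{Bin}(k-1,p)/(k-1)-p}\gamma,\qquad p=q+\gamma y\in[0,1].$$

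Write $g_n=g_{n,0}+g_{n,1}$ according to $v=v_0+v_1$. Since $k\gamma^2$ is bounded below, Hoeffding's inequality gives $\Pr(|W|>x)\le2e^{-cx^2}$, uniformly in $p$. We obtain four facts.

1. If $y_n\to y$, then $g_n(y_n)\to g(y)$. This follows from the central limit theorem, as $v$ is bounded and continuous.
2. We have $cv_1\le g_{n,1}\le g_n\le(1+C_2)g_{n,1}\le Cv_1$, by the tail bound and the Lipschitz property of $\log v_1$.
3. The function $\log g_{n,1}$ is $(a+o(1))$-Lipschitz, by (7) and $k\gamma\to\infty$.
4. If $\nu_0$ has compact support, then $g_{n,0}(y)\le Ce^{-cy^2}$.

By facts 1 and 2 and dominated convergence, the law of $(V-q)/\gamma$ tends to $g$ in TV, and its second moment tends to $\int y^2g$. Since $\gamma^2y^4\le y^2$ on its support, we also have $\mathbb E(V-q)^4=o(\gamma^2)$.

By Lemma A, the risk of ROSE is at most $\gamma^2(\int y^2g+o(1))$. It remains to choose $g$ and $\eta$ so that $\int y^2g<\Psi(\sigma)+\zeta$ and ROSE is private for large $n$.

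**Step 2: pure DP.** Let $\mathcal C_t$ be the cone of nonnegative functions $h$ with $h(y)\le e^th(y')$ whenever $|y-y'|\le1$. Take $a=q_*\varepsilon/4$ and $\kappa=\phi_{\sigma_1}*\mathsf L_a\in\mathcal C_a$. By (3), $\phi_{\sigma_1}\le C_0\kappa$. Hence $C_1\kappa-\phi_{\sigma_1}\in\mathcal C_{\varepsilon/2}$ for a large constant $C_1$.

Let $\nu^{>r}$ be the restriction of $\nu$ to $\{|y|>r\}$. For $\omega>0$, define

$$g\ \propto\ g_0+(C_1\kappa-\phi_{\sigma_1})*\nu^{>r}+\omega\,\kappa*\nu.$$

This has the form (11), with $\nu_0$ supported on $[-r,r]$. For large $r$ and small $\omega$, its second moment is below $\Psi(\sigma)+\zeta$.

The first summand lies in $\mathcal C_\varepsilon$. The sum of the other two lies in $\mathcal C_{\varepsilon/2}$ and is at least $\omega g_0/C_0$. Thus $g\in\mathcal C_{\varepsilon'}$, where

$$e^{\varepsilon'}=\frac{e^\varepsilon+e^{\varepsilon/2}\omega/C_0}{1+\omega/C_0}<e^\varepsilon.$$

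Choose $\eta$ so small that $\varepsilon'<(1-2\eta)\varepsilon$.

To check (5), take any sequence $(q+\gamma y_n,\ q+\gamma y_n')\in\mathcal S$. By (4), $|y_n-y_n'|\le1/q_*$. Along a subsequence, one of two cases holds.

- Both $y_n$ and $y_n'$ converge. By (4) their limits differ by at most $1$. Fact 1 gives $\limsup g_n(y_n)/g_n(y_n')\le e^{\varepsilon'}$.
- $|y_n|\to\infty$. Facts 2 and 4 give $g_{n,0}(y_n)=o(g_{n,1}(y_n))$. Fact 3 then bounds the same limit superior by $e^{a/q_*}=e^{\varepsilon/4}$.

Both bounds are strictly below $e^{(1-2\eta)\varepsilon}$. So (5) holds for all large $n$, and Theorem 1 applies.

**Step 3: GDP.** Choose $a$ so small that $a$-DP implies $(\mu/2)$-GDP. Let

$$g=(1-\omega)g_0+\omega\,g_0*\mathsf L_a,$$

with $\omega>0$ so small that $\int y^2g<\Psi(\sigma)+\zeta$. This has the form (11). By convexity, for $|u|\le1$,

$$d_t\big(g,\ g(\cdot-u)\big)\le(1-\omega)\delta_\mu(t)+\omega\delta_{\mu/2}(t)<\delta_\mu(t).\tag{12}$$

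Run ROSE with the tuning parameters for $\varepsilon=1$, and let $F,F'$ be adjacent. The pilot bound, (6), and facts 2 and 3 show that $(z,\theta^*)$ is $t_0$-DP for large $n$, with $t_0$ independent of small $\eta$. Thus $d_t=0$ for $t\ge t_0$.

On $[0,t_0]$, inequality (12) holds with a positive margin. Moving both laws by at most $x$ in TV changes $d_t$ by at most $(1+e^{t_0})x$. It therefore suffices to approximate the pair of output laws in TV by a pair that satisfies (12).

Given $z$, apply the bijection $\theta^*\mapsto(\tilde F(\theta^*)-q)/\gamma$. Under $F$, the result has the law of $Y=(V-q)/\gamma$. Under $F'$, it has the law of $\psi(Y)$, where

$$\psi(y)=\frac{\tilde F\big((\tilde F')^{-1}(q+\gamma y)\big)-q}\gamma.$$

By (6), $\psi$ has slope in $[e^{-\eta},e^\eta]$. Extend it to $\mathbb R$ with slope $1$. By (4), $|\psi(0)|\le1+O(\gamma)$. Let $u(z)$ be the projection of $\psi(0)$ onto $[-1,1]$. Then

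$$|\psi(y)-u(z)-y|\le(e^\eta-1)|y|+O(\gamma).$$

As $g$ is continuous, the probability density $\psi'(y)\,g(\psi(y)-u(z))$ tends to $g(y)$ uniformly on compact sets when $\eta,\gamma\to0$. It therefore converges in $L^1$, uniformly in $F,F'$ and $z$.

The law of $Y$ tends to $g$ in TV, so the two conditional laws are uniformly close in TV to $g$ and $g(\cdot-u(z))$. The two pilot laws are within TV distance $\eta$. Hence the joint laws are close to a pair with a common pilot law and these conditional densities, and that pair satisfies (12). Choosing $\eta$ small and then $n$ large proves $\mu$-GDP.

Finally let $\zeta\to0$. A diagonal choice gives one sequence of mechanisms that attains the limit. ∎

### A.6 Proof of Proposition 5

*(a)* The lower bounds follow from the definition. For the upper bound, adding independent noise to an admissible variable keeps it admissible.

*(b)* The variable $\sigma Z$ is admissible exactly when $\sigma\ge1/\mu$. If $\Psi(\sigma)=\sigma^2$, then $\sigma Z$ is a weak limit of admissible variables, so it is admissible.

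*(c)* Let $Y=\sigma Z+\xi$ be admissible, with finite second moment and continuous density $g$. Then

$$e^\varepsilon\ge\frac{g(y\mp1)}{g(y)}=\mathbb E\Big[\exp\frac{\pm(y-\xi)-1/2}{\sigma^2}\ \Big|\ Y=y\Big].$$

By Jensen's inequality, $|y-\mathbb E[\xi\mid Y=y]|\le\varepsilon\sigma^2+1/2$. Hence $\mathbb E\xi^2\ge\mathbb E\chi(Y)$, where $\chi(y)=(|y|-\varepsilon\sigma^2-1/2)_+^2$. The function $x\mapsto\mathbb E\chi(\sigma Z+x)$ is convex and even, so $\mathbb E\chi(Y)\ge\mathbb E\chi(\sigma Z)$. This is the lower bound.

For the upper bound, put $y_0=\varepsilon\sigma^2$, $\kappa=\phi_\sigma*\mathsf L_{\varepsilon/2}$ and $\omega=2(\varepsilon\sigma)^{-2}e^{-\varepsilon^2\sigma^2/2}$. Let

$$g\ \propto\ \phi_\sigma+\omega\{\kappa(\cdot-y_0)+\kappa(\cdot+y_0)\}.$$

We have $|\kappa'|\le\varepsilon\kappa/2$. Since $\varepsilon\sigma\ge2$, (3) gives $\kappa\ge\phi_\sigma/e$.

For $|y|\le y_0$ we have $|\phi_\sigma'(y)|\le\varepsilon\phi_\sigma(y)$. For $u=|y|-y_0>0$, the inequality $ue^{-\varepsilon u}\le1/(e\varepsilon)$ gives

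$$|\phi_\sigma'(y)|-\varepsilon\phi_\sigma(y)=\frac u{\sigma^2}e^{-\varepsilon u-\varepsilon^2\sigma^2/2}\phi_\sigma(u)\le\frac\varepsilon2\,\omega\,\kappa(u).$$

So $|g'|\le\varepsilon g$ everywhere, and $g$ is admissible. It is the density of $\sigma Z+\xi$ with

$$\mathbb E\xi^2\le2\omega(y_0^2+8/\varepsilon^2)\le6\sigma^2e^{-\varepsilon^2\sigma^2/2}.$$

The final assertion follows from these two bounds and the asymptotics of the normal tail. ∎
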